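# Metastability and sharp scale separation in multiscale Consensus-Based Optimization at low temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separation of time scales needed by the multiscale consensus-based optimization (CBO) model of Herty, Huang, Kalise and Kouhkouh is studied as its noise floor $\delta$ tends to zero. The continuous-time model is taken in the parameter regime of their bi-level experiments: $\kappa=1$, inverse temperature $\beta\ge\delta^{-3}$, and a fixed number of particles. The lower-level objective is coercive, has bounded Hessian, and does not depend on the upper-level variable. A swarm started at a nondegenerate local minimizer is shown to stay there for a time at least $\delta^{-pk+o(1)}$. Here $p=1+2\lambda/\sigma^2$, and $k$ is the least number of coordinates that must change to reach another point that is at least as good. A matching upper bound is proved when $k$ changes also reach a strictly better point and the relevant sublevel set consists of strongly convex wells of distinct depths. On such landscapes in dimension $m$, the worst-case threshold for the scale parameter is $\varepsilon=\delta^{pm}$. A rotation of the objective can move the threshold from $\delta^{p}$ to $\delta^{pm}$.

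## 1. Introduction

This paper deals with particle methods for the bi-level problem

$$
\min_{x\in\mathbb R^n}F(x,y)\qquad\text{s.t.}\qquad y\in\operatorname*{argmin}_{y\in\mathbb R^m}G(x,y).
$$

Herty, Huang, Kalise and Kouhkouh [9] approach it with two levels of consensus-based optimization (CBO) [14], using the coordinate-wise noise of [3]. The lower-level swarms run $1/\varepsilon$ times faster than the upper-level swarm $\mathbb X^\varepsilon$. Their noise has a floor $\delta>0$, and their consensus point is multiplied by a factor $\kappa$. For small $\kappa$, [9, Theorem 3.1] states that

$$
\sup_{t\le T}\big|\mathbb E\varphi(\mathbb X^\varepsilon_t)-\mathbb E\varphi(\hat{\mathbb X}_t)\big|\le C_T\,\varepsilon^{s} \tag{1.1}
$$

for $0<s<1/2$ and smooth $\varphi$. The effective process $\hat{\mathbb X}$ does not depend on the initial position of the fast particles.

The bi-level experiments in [9] use $\kappa=1$, $\delta=10^{-5}$ and $\beta=10^{15}=\delta^{-3}$. The conclusion of that paper asks for a wider range of $\kappa$, and for a more precise relation between the running times of the two levels. We determine how small $\varepsilon$ must be, relative to $\delta$, in this regime. An obstruction is already present when $G$ does not depend on $x$, and we restrict ourselves to that case.

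The closest later work is by Hong, Hu, Liu and Yang [10]. They prove an averaging rate for a mean-field version of the model, also with $G$ independent of $x$. Their dissipativity condition makes the fast dynamics contractive. Long-time convergence of CBO with non-vanishing noise is studied in [1, 5, 11], in the mean-field limit or for sufficiently many particles. Bonandin, Riedl and Veneruso [2] prove favorable complexity bounds for separable objectives, and a severe loss of performance under rotations is observed numerically in [2, 4]. To our knowledge, the exit time of a fixed CBO swarm from a local minimum has not been determined before.

Two ideas behind our result are known from other settings. Multiplicative noise produces power tails, as in the work of Kesten [13] and Goldie [8]. Heavy-tailed noise produces polynomial exit times [12], and after truncation the exponent counts the jumps needed to escape [17, 18]. In [12, 17, 18] the heavy tails are an external input. Here the input is Brownian, and the main work is to control the consensus point, which is itself driven by the particles.

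**Contributions.** Let $\lambda,\sigma$ be the drift and noise parameters of the lower level, and set

$$
p:=1+\frac{2\lambda}{\sigma^2}.
$$

Throughout, $\kappa=1$, $\beta\ge\delta^{-3}$, and the number of particles is fixed.

First, we prove the lower bound $\delta^{-pk+o(1)}$ for the exit time from a nondegenerate local minimizer of any coercive objective with bounded Hessian (Theorem 3.1). The integer $k$ counts the coordinates that must change at once. The bound is attained for strongly convex wells of distinct depths, barring exact ties (Theorem 3.2). The exponent depends neither on the height of the barrier nor on the size of the swarm.

Second, we deduce what the lower level computes on such landscapes when $\varepsilon=\delta^\gamma$, with $\gamma>1$ not a multiple of $p$. It returns a local minimizer that cannot be improved by changing $\lfloor\gamma/p\rfloor$ coordinates, and each such minimizer is returned for some initial condition (Theorem 3.3). Any extension of (1.1) to this regime must have $C_T\ge\delta^{-spm+o(1)}$ in the worst case (Corollary 3.4 and Section 4).

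**Organization.** Section 2 recalls the model and Section 3 states the results. Section 4 gives examples, and Section 5 concludes. Appendix A contains the basic estimates. Appendices B and C prove Theorems 3.1 and 3.2.

## 2. The multiscale CBO model

### 2.1. The coupled system

Let $\psi_R$ clip each coordinate to $[-R,R]$, and let $\mathsf D_R^\delta(u)=\operatorname{diag}(\delta+|u_i|\wedge R)$. For $1\le i\le N$ and $1\le j\le M$, the model [9, (3.1)] with $\kappa=1$ is

$$
\begin{aligned}
dX^i&=-\lambda_1\psi_{R_1}\big(X^i-z(\mathbb X,v^i)\big)\,dt+\sigma_1\mathsf D^{\delta_1}_{R_1}\big(X^i-z(\mathbb X,v^i)\big)\,dW^{X,i},\\
dY^{i,j}&=-\frac{\lambda}{\varepsilon}\psi_R(Y^{i,j}-v^i)\,dt+\frac{\sigma}{\sqrt\varepsilon}\mathsf D^\delta_R(Y^{i,j}-v^i)\,dW^{i,j}.
\end{aligned}\tag{2.1}
$$

The Brownian motions are independent, and the consensus points are

$$
z(\mathbf x,y)=\frac{\sum_r x^re^{-\alpha F(x^r,y)}}{\sum_r e^{-\alpha F(x^r,y)}},\qquad
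v^i=\frac{\sum_jY^{i,j}e^{-\beta G(Y^{i,j})}}{\sum_je^{-\beta G(Y^{i,j})}}.
$$

We assume that $M\ge2$, that $F$ is locally Lipschitz, and the following.

**(A1)** $G\in C^2(\mathbb R^m)$ has bounded Hessian, and $G(y)\to\infty$ as $|y|\to\infty$.

The coefficients are then bounded and locally Lipschitz, so (2.1) has a unique strong solution. We let $\delta\to0$. All statements are uniform in $\beta\ge\delta^{-3}$, and all parameters other than $\delta,\beta,\varepsilon$ are fixed and positive.

### 2.2. The frozen swarm

In the time $t/\varepsilon$, the lower-level swarms evolve independently according to

$$
dY^j=-\lambda\psi_R(Y^j-v)\,dt+\sigma\mathsf D_R^\delta(Y^j-v)\,dW^j,\qquad v=\sum_{j=1}^Mw_jY^j, \tag{2.2}
$$

where the weights $w_j$ sum to one and are proportional to $e^{-\beta G(Y^j)}$.

The exponent has a simple heuristic explanation. Suppose that $v$ were held at $0$. At distances between $\delta$ and $R$, each coordinate would behave like a geometric Brownian motion $Z$, with $dZ=-\lambda Z\,dt+\sigma Z\,dW$. Since $Z^p$ is a martingale, it climbs from $\delta$ to order one with probability about $\delta^p$. Doing so in $k$ coordinates together should cost $\delta^{pk}$.

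## 3. Exit times and the separation of scales

### 3.1. Trapping and escape

Let $\|u\|_0$ be the number of nonzero coordinates of $u$. With $\min\emptyset=\infty$, define

$$
k(a)=\min\{\|y-a\|_0:G(y)<G(a)\},\qquad k_0(a)=\min\{\|y-a\|_0:y\ne a,\ G(y)\le G(a)\}.
$$

Thus $1\le k_0(a)\le k(a)$, and the two numbers differ only in the case of an exact tie. Put $\ell=\log(1/\delta)$. The swarm is *gathered at $a$* if all its particles are within $\delta\ell^{11}$ of $a$.

**Theorem 3.1.** *Assume (A1). Let $a$ be a critical point with $\nabla^2G(a)$ positive definite, and let $0<\gamma<p\,k_0(a)$. Uniformly over initial configurations gathered at $a$, the solution of (2.2) satisfies*

$$
\mathbb P\big(|v_t-a|\le\delta\ell^{12}\ \text{ for all }t\le\delta^{-\gamma}\big)\longrightarrow1 .
$$

For the converse we need an assumption on the bottom of the landscape.

**(A2)** There is a regular value $\bar h>\min G$ such that $\nabla^2G$ is positive definite on $\{G\le\bar h\}$, and the critical points in this set have distinct values.

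These critical points form a finite set $\mathcal A$. It contains the unique global minimizer $y^*$, for which $k_0(y^*)=k(y^*)=\infty$. Every other $a\in\mathcal A$ has $k(a)\le m$.

**Theorem 3.2.** *Assume (A1) and (A2), and let $\gamma>1$. Start (2.2) from a fixed configuration with at least one particle in $\{G<\bar h\}$. With probability tending to one, there is a time $t\le\delta^{-\gamma}$ at which the swarm is gathered at some $a\in\mathcal A$ with $p\,k(a)\ge\gamma$.*

The proofs are given in the appendices.

To combine the theorems, let $a\in\mathcal A\setminus\{y^*\}$ satisfy $k_0(a)=k(a)$, and start all particles at $a$. The exit time $\tau$ of $v$ from a small fixed ball around $a$ then satisfies

$$
\frac{\log\tau}{\log(1/\delta)}\longrightarrow k(a)\Big(1+\frac{2\lambda}{\sigma^2}\Big)\qquad\text{in probability.}\tag{3.1}
$$

### 3.2. Consequences for the averaging principle

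For $\mathbf a=(a^1,\dots,a^N)$, let $\mathbb X^{\mathbf a}$ solve the first equation of (2.1) with $v^i\equiv a^i$. We say that *the lower level returns $\mathbf a$* if

$$
\sup_{t\le T}|\mathbb X^\varepsilon_t-\mathbb X^{\mathbf a}_t|\to0\quad\text{in probability, for every }T.
$$

Here $\mathbf a$ may depend on $\delta$ and on the lower-level noise.

**Theorem 3.3.** *Assume (A1) and (A2), and let $\varepsilon=\delta^\gamma$. Fix initial data such that each lower-level swarm has a particle in $\{G<\bar h\}$.*

*(i) If $\gamma>1$ and $\gamma>p\,k(a)$ for all $a\in\mathcal A\setminus\{y^*\}$, the lower level returns $(y^*,\dots,y^*)$. In particular, $\gamma>pm$ suffices.*

*(ii) If $a\in\mathcal A$, $0<\gamma<p\,k_0(a)$, and all $Y$-particles start at $a$, the lower level returns $(a,\dots,a)$.*

*(iii) If $k_0=k$ on $\mathcal A$, $\gamma>1$ and $\gamma/p\notin\mathbb N$, the lower level returns some $\mathbf a\in\mathcal A^N$ with $k(a^i)>\gamma/p$ for all $i$.*

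*Proof.* For (iii), choose $1<\gamma_1<\gamma<\gamma_2$ such that $[\gamma_1,\gamma_2]$ contains no multiple of $p$. By Theorem 3.2, with probability tending to one the $i$-th swarm gathers, before the fast time $\delta^{-\gamma_1}$, at a point $a^i$ with $p\,k(a^i)\ge\gamma_1$. Then $p\,k_0(a^i)>\gamma_2$. The strong Markov property and Theorem 3.1 give

$$
\sup\big\{|v^i_t-a^i|:\ \delta^{\gamma-\gamma_1}\le t\le T\big\}\to0\qquad\text{in probability.}
$$

In case (i) the same holds with $a^i=y^*$, once $\gamma_1$ is close to $\gamma$. In case (ii), Theorem 3.1 gives it on all of $[0,T]$.

Now condition on the lower-level noise. The coefficients of the slow equation are bounded, so the initial time layer has a vanishing effect. They are locally Lipschitz in $(\mathbb X,v^i)$, so localization and Grönwall's lemma finish the proof. ∎

**Corollary 3.4.** *Assume (A1) and (A2). Let $a\in\mathcal A\setminus\{y^*\}$, $n=m$, $N\ge2$, $F(x,y)=|x-y|^2$ and $T>0$. Consider the two initial conditions in which all $Y$-particles are at $a$, or all are at $y^*$. There are an initial state $\mathbf x_0$ of the upper level, a function $\varphi\in C_c^\infty$ and $c>0$ with the following property.*

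*Let $\hat{\mathbb X}$ be any process, possibly depending on $\delta$ and $\beta$, and let $\varepsilon=\delta^\gamma$ with $0<\gamma<p\,k_0(a)$. For small $\delta$, the left side of (1.1) is at least $c$ for one of the two initial conditions. Hence, if (1.1) holds for both of them and for all $\varepsilon\in(0,1)$, with some fixed $s>0$, then*

$$
C_T\ge\delta^{-s\,p\,k_0(a)+o(1)}.
$$

*Proof.* Put $e=y^*-a$. Choose $\mathbf x_0$ of diameter less than $R_1$ such that the numbers $\langle e,x_0^r\rangle$ are not all equal. The derivative of $u\mapsto\langle e,z(\mathbf x_0,a+ue)\rangle$ is $2\alpha$ times a weighted variance of these numbers, so it is positive. Hence $\langle e,X^1\rangle$ has different initial drifts for $\mathbb X^{(a,\dots,a)}$ and $\mathbb X^{(y^*,\dots,y^*)}$.

Take $\varphi=\langle e,x^1\rangle$ near $\mathbf x_0$. The two expectations of $\varphi$ then differ at some small fixed time. Apply Theorem 3.3(ii) to $a$ and to $y^*$, and use the triangle inequality. The last claim follows by letting $\gamma\uparrow p\,k_0(a)$. ∎

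**Remark 3.1.**

1. The corollary applies to every candidate for the effective process. It does not require an invariant measure for (2.2).
2. It does not contradict [9, Theorem 3.1], where $\kappa$ is small and $\delta$ is fixed. It limits extensions of that theorem to $\kappa=1$.
3. The condition $2\lambda>\sigma^2$ of the mean-field theory [6] is equivalent to $p>2$. Increasing $\sigma$ lowers the exponent in (3.1). This is consistent with the need for strong noise reported in [9, Remark 5.1].

## 4. Examples

### 4.1. Two wells

For a vector $b$ of large norm, let

$$
G_b(y)=-\log\big(e^{-|y|^2}+2e^{-|y-b|^2}\big).
$$

This function satisfies (A1), and $\{G_b\le1\}\subset B(0,2)\cup B(b,2)$. On these balls it is $C^2$-close to $|y|^2$ and to $|y-b|^2-\log2$, respectively. So (A2) holds with $\bar h=1$ and $\mathcal A=\{a,y^*\}$, where $a$ is near $0$ and $y^*$ is near $b$. Both points lie on the line $\mathbb Rb$.

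Let $b$ have $k$ equal nonzero coordinates, the others being zero. Every $y\ne a$ with $G_b(y)\le G_b(a)$ lies in $B(b,2)$, so $k_0(a)=k(a)=k$. By Theorem 3.3, the threshold is $\varepsilon=\delta^{pk}$.

For fixed $|b|$, these functions are rotations of each other. Thus one objective has each of the thresholds $\delta^p,\delta^{2p},\dots,\delta^{mp}$, depending on its orientation. In particular, the exponent $pm$ in Theorem 3.3(i) is optimal.

### 4.2. The Rastrigin function

The benchmark in [9] is $\mathcal R(y)=\sum_i r(y_i)$, with $r(s)=s^2+1.5(1-\cos2\pi s)$. If $r(s)\le1.5$, then $\cos2\pi s\ge0$. Hence $r''(s)\ge2$ and $|s|\in[0,\frac14]\cup[\frac34,\frac54]$. Since $r'(0.9)<0<r'(1)$, the second interval contains a minimizer $s_*\in(0.9,1)$, and $0.81<r(s_*)<1$.

The critical points in $\{\mathcal R\le1.5\}$ are therefore $0$ and $\pm s_*e_i$. As $r(s)\ge25s^2$ for $|s|\le\frac14$, the set $\{\mathcal R\le r(s_*)\}$ consists of the points $\pm s_*e_i$ and a compact subset of $B(0,\frac15)$.

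To separate the critical values, put $G(y)=\mathcal R(y)+\eta\sum_i i\,y_i$ with a small fixed $\eta>0$. Then (A1) and (A2) hold with $\bar h=1.25$. By separability, $k_0=k=1$ on $\mathcal A\setminus\{y^*\}$.

Now let $m\le20$. Choose a rotation $O$ with $|O_{i1}|>2/9$ and $|O_{i1}|\ne|O_{ij}|$ for all $i$ and all $j\ne1$. A generic rotation whose first column is close to $m^{-1/2}(1,\dots,1)$ will do. Every other point of $\{\mathcal R(O^\top\cdot)\le r(s_*)\}$ differs from $s_*Oe_1$ in all coordinates. By compactness this persists for small $\eta$. So $G(O^\top\cdot)$ has a local minimizer with $k_0=k=m$.

For the values $\lambda=1$, $\sigma=2$, $m=10$ used in [9], the threshold is $\varepsilon=\delta^{3/2}$ before the rotation and $\varepsilon=\delta^{15}$ after it. Both thresholds refer to swarms that start with a particle below the level $\bar h$.

## 5. Summary and conclusion

For $\kappa=1$ and $\beta\ge\delta^{-3}$, a small $\varepsilon$ does not by itself make the fast particles forget where they started. Under (A1) and (A2), and barring ties, each factor $\delta^p$ in $\varepsilon$ lets them search in one more coordinate at a time. The full separation $\delta^{pm}$ is needed in the worst case.

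The results are asymptotic in $\delta$ and concern the stochastic differential equation with fixed $M$. We have not treated its time discretization, growing swarms, or objectives $G$ that depend on $x$. We also do not know whether the convexity in (A2) can be removed from Theorem 3.2.

## Appendix A. Estimates for the frozen swarm

From now on, $j$ indexes particles and $i$ indexes coordinates. All times are at most $t_\infty=\delta^{-\Gamma}$, where $\Gamma$ is a fixed large number. Constants $c,C>0$ do not depend on $\delta$, $\beta$ or the configuration.

A quantity is *negligible* if it is $O(\delta^n)$ for every $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

Let $\mathcal L$ be the generator of (2.2), let $\bar y$ be the unweighted mean of the particles, and put

$$
d^j_i=\delta+|y^j_i-v_i|\wedge R,\qquad D^2=\sum_j|y^j-\bar y|^2 .
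$$

### A.1. The spread

**Lemma A.1.**

*(a) W.o.p., $D_t\le D_0+\ell^{3/2}$ for all $t\le t_\infty$.*

*(b) For fixed $r>0$, the expected hitting time of $\{D\le r\}$ is at most $C_r(1+D_0)$.*

*(c) For fixed $T$, $\ \mathbb E\sup_{t\le T}\max_j|Y^j_t-Y^j_0|^2\le C_T(\delta+D_0)^2$.*

*Proof.* Let $\Delta_i$ be the range of the $i$-th coordinates. Since $\psi_R$ is monotone and $v_i$ lies between the two extreme coordinates,

$$
\sum_j(y^j_i-\bar y_i)\psi_R(y_i^j-v_i)=\frac1M\sum_{j<j'}(y^j_i-y^{j'}_i)\big(\psi_R(y^j_i-v_i)-\psi_R(y^{j'}_i-v_i)\big)\ge\frac{\Delta_i(\Delta_i\wedge R)}M .
$$

Hence $\mathcal LD^2\le C-cD(D\wedge R)$.

The quadratic variation of $D$ has rate $\sigma^2D^{-2}\sum_{i,j}(y^j_i-\bar y_i)^2(d^j_i)^2\le C$. This rate is at least $c_r$ on $\{D\ge r\}$. Indeed, both extreme coordinates are at distance at least $\Delta_i/M$ from $\bar y_i$, and one of them is at distance at least $\Delta_i/2$ from $v_i$.

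It follows that $\mathcal L\exp(\theta\sqrt{1+D^2})\le C$ for small fixed $\theta>0$, which gives (a) by optional stopping. Choosing first $K'$ and then $K$ large, we get $\mathcal L(D-Ke^{-K'D})\le-c$ on $\{D\ge r\}$, which gives (b). Finally, the coefficients of (2.2) are bounded by $C(\delta+D)$, so (c) follows from Grönwall's lemma. ∎

### A.2. The smoothed best value

Fix a critical point $a$ with positive definite Hessian, and normalize $a=0$, $G(0)=0$. Fix a ball $B=B(0,r_*)$, with $r_*\le R/2$, on whose closure $\nabla^2G$ is positive definite. On $B$ we have $G\asymp|y|^2$ and $|\nabla G|\asymp|y|$. The upper bounds hold on all of $\mathbb R^m$.

Write $G_j=G(y^j)$ and $G_{\min}=\min_jG_j$, and define

$$
H=-\frac1\beta\log\sum_je^{-\beta G_j},\qquad g^2=\sum_jw_j|y^j|^2,\qquad S_j^2=\sigma^2\sum_i(d^j_i)^2\,\partial_iG(y^j)^2 .
$$

Using $ue^{-\beta u}\le1/\beta$, we have

$$
G_{\min}-\frac M\beta\le H\le G_{\min}\le\sum_jw_jG_j\le G_{\min}+\frac M\beta,\qquad |v|\le g,\qquad H\le Cg^2. \tag{A.1}
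$$

By Itô's formula, the drift of $H$ and the rate of its quadratic variation are

$$
\mathcal LH=\sum_jw_j\mathcal LG_j-Q,\qquad \Sigma^2=\sum_jw_j^2S_j^2,\qquad\text{where}\quad Q=\frac\beta2\sum_jw_j(1-w_j)S_j^2 .
$$

The increasing process $A_t=\int_0^tQ\,ds$ measures the gain from competition between particles.

Fix a compact set $\mathcal K$ on which $\nabla^2G$ is positive definite and which contains no critical point other than $0$. Then $|\nabla G(y)|\ge c|y|$ on $\mathcal K$. A configuration is *admissible* if $D\le\ell^2$ and every particle with $G_j\le G_{\min}+\delta$ lies in $\mathcal K$. The remaining particles then have negligible weight and norm $O(\ell^2)$. In particular $g\le C$.

**Lemma A.2.** *On admissible configurations,*

$$
|\mathcal LH+Q|\le C(\delta^2+\delta Q),\qquad c\delta^2(|v|^2+H^+)-\delta^{10}\le\Sigma^2\le Cg^2(\delta^2+\delta Q).
$$

*Proof.* Let $V=\sum_jw_j(1-w_j)|y^j|^2$. Particles in $\mathcal K$ satisfy $S_j^2\ge c\delta^2|y^j|^2$. Since $\beta\ge\delta^{-3}$, this gives $V\le C\delta Q+\delta^{10}$. From $y^j-v=\sum_{j'\ne j}w_{j'}(y^j-y^{j'})$ we get

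$$
\sum_jw_j|y^j-v|^2\le2V,\qquad\sum_jw_j|y^j||y^j-v|\le2V .
$$

The two upper bounds now follow from

$$
|\mathcal LG_j|\le C\big(|y^j||y^j-v|+\delta^2+|y^j-v|^2\big),\qquad w_j^2S_j^2\le Cw_j|y^j|^2(\delta^2+2V).
$$

For the lower bound, $\Sigma^2\ge c\delta^2\sum_jw_j^2|y^j|^2-\delta^{10}$. The sum is at least $|v|^2/M$. It is also at least $cH^+$, because the best particle has weight at least $1/M$. ∎

### A.3. The gain from competition

Fix a sufficiently small $r_0>0$, and put $\mathcal T_\nu=\{g\le\nu,\ D\le r_0\}$. The next lemma is the main estimate.

**Lemma A.3.** *Let $\delta\ell^5\le\nu\le1$. W.o.p., on every interval $[s,t]$ during which the configuration is admissible and outside $\mathcal T_\nu$,*

$$
A_t-A_s\ge\delta\nu\big(\ell^{-4}(t-s)-2\big). \tag{A.2}
$$

*If moreover $g\le C_0\nu$ on $[s,t]$, with $C_0$ fixed, then*

$$
H_t-H_s\le-\tfrac12\delta\nu\ell^{-4}(t-s)+C\delta\nu\ell^6. \tag{A.3}
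$$

*Proof.* Let $\vartheta$ be the first time at which the configuration is not admissible, or lies in $\mathcal T_\nu$, or $A\ge\delta\nu$. We claim that from every configuration

$$
\mathbb P(\vartheta\le C\ell^2)\ge c. \tag{A.4}
$$

By iteration, $\vartheta\le\ell^4$ w.o.p. Restarting at each multiple of $\ell^4$ and taking a union bound gives (A.2).

*Step 1: two pointwise inequalities.* Before $\vartheta$, and when $D\le r_0$, every particle satisfies

$$
S_j\ge c\delta g,\qquad\mathcal LG_j\le CS_j . \tag{A.5}
$$

To see this, note that $g>\nu$. If the best particle is in $B(0,r_*/2)$, then all particles are in $B$, and (A.1) gives $|\nabla G(y^j)|^2\ge cG_{\min}\ge c'g^2$. Otherwise, all particles are within $2r_0$ of $\mathcal K\setminus B(0,r_*/2)$, where $|\nabla G|\ge c$. This proves the first inequality.

For the second, $G$ is uniformly strongly convex on a ball containing the swarm, and the truncation is inactive. Convexity and (A.1) give $G(v)\le G_{\min}+M/\beta$. Therefore

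$$
c|y^j-v|^2\le G(v)-G_j+\nabla G(y^j)\cdot(y^j-v)\le M/\beta+CS_j .
$$

So $\mathcal LG_j\le CS_j+C\delta^2$, and $\delta^2\le CS_j$ by the first inequality.

*Step 2: reaching a near tie.* Let $r_1\ll r_2\ll r_0$ be constants, with $r_2$ chosen in Step 3. By Lemma A.1(b), an admissible swarm reaches $\{D\le r_1\}$ within time $C\ell^2$ with probability at least $1/2$. Label the best particle at that time by $1$, and set

$$
U=\sum_{j\ne1}\sum_i\sqrt{\delta^2+(y^j_i-y^1_i)^2}\ \ge D .
$$

While the gap between the two best values exceeds $\delta\nu$, particle $1$ stays best and the other weights are negligible. In particular $|v-y^1|\le\delta$. If also $U\le r_2$, each difference $z=y^j_i-y^1_i$ has drift $-\lambda z$ and quadratic variation rate at most $C(\delta^2+z^2)$. Hence $\mathcal LU\le-\lambda U+C\delta$.

For a large constant $K$, the process $e^{\lambda t/2}U$ is thus a supermartingale until $U\le K\delta$, or $U\ge r_2$, or the gap is at most $\delta\nu$. Take $r_1/r_2$ small. With probability at least $1/2$, within time $C\ell$ either $\vartheta$ has occurred or we are in one of two cases.

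- The gap is at most $\delta\nu$ and $D\le r_2$. We then put $\bar g=\nu$.
- We have $D\le K\delta$. We then let $\bar g>\nu$ be the current value of $g$.

Restart the clock and $A$, and label the two best particles by $1$ and $2$. In both cases, the nonnegative process $u=G_1+G_2-2H$ starts below $K_0\delta\bar g$, where $K_0$ does not depend on $r_2$.

*Step 3: a near tie produces a gain.* Stop at $\vartheta$, or when $D\ge r_0$, or when $g\le\bar g/2$. Put $S^2=S_1^2+S_2^2$. By (A.5) and Lemma A.2, the process $u-4A$ has drift at most $CS-Q$. Its quadratic variation rate is at least

$$
(1-2w_1)^2S_1^2+(1-2w_2)^2S_2^2\ge S^2-8Q/\beta .
$$

Let $\theta=K_1/(\delta\bar g)$ and $f=e^{-\theta(u-4A)}$. The drift of $f$, divided by $f$, is at least

$$
\theta Q\,(1-4\theta/\beta)+\tfrac12\theta^2S^2-C\theta S .
$$

We have $\theta S\ge cK_1$, and $4\theta\le\beta$ for small $\delta$. So this expression is at least $1$ if the constant $K_1$ is large.

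Thus $e^{-t}f$ is a submartingale until we stop. It satisfies $f_0\ge e^{-K_0K_1}$ and $f\le e^{4K_1}$. Consequently

$$
e^{-K_0K_1}\le e^{4K_1}\big(\mathbb P(\text{we stop by time }T)+e^{-T}\big).
$$

For a large constant $T$, we stop by time $T$ with probability at least $c_2>0$. Neither $T$ nor $c_2$ depends on $r_2$.

By Lemma A.1(c), $D$ reaches $r_0$ by time $T$ with probability at most $c_2/3$ if $r_2$ is small. In the first case of Step 2, the condition $g\le\bar g/2$ cannot stop us before $\vartheta$. In the second case it requires a particle to move by $\bar g/3$, which has probability $O(\delta^2/\nu^2)=o(1)$. This proves (A.4).

*Step 4: proof of (A.3).* On a time interval of length polynomial in $1/\delta$, a Brownian motion satisfies $|W_t-W_s|\le\ell\sqrt{t-s}+\delta^{10}$ for all $s<t$, w.o.p. This follows from a union bound over a grid of mesh $\delta^{30}$. Apply it, after a time change, to the martingale part of $H$ restricted to admissible times. With $\Delta A=A_t-A_s$, Lemma A.2 gives

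$$
H_t-H_s\le-\tfrac34\Delta A+C\delta^2(t-s)+\ell\Big(\int_s^t\Sigma^2\Big)^{1/2}+\delta^{10}.
$$

By (A.2) and Lemma A.2,

$$
\delta^2(t-s)\le\Delta A/\ell+2\delta^2\ell^4,\qquad\int_s^t\Sigma^2\le C\ell^4\delta\nu\,(\Delta A+\delta\nu).
$$

Young's inequality yields $H_t-H_s\le-\frac12\Delta A+C\delta\nu\ell^6$. One more use of (A.2) gives (A.3). ∎

## Appendix B. Proof of Theorem 3.1

Let $\zeta$ be the first time at which a particle outside $B$ has $G\le2\delta$. We first show that the consensus point barely moves before $\zeta$.

**Lemma B.1.** *Let $\delta\ell^7\le\nu\le\delta\ell^{11}$, $g_0\le\nu$ and $D_0\le\ell^2/2$. Then w.o.p. $g\le C\nu$ up to time $\zeta\wedge t_\infty$.*

*Proof.* Take $\mathcal K=\overline B$. By Lemma A.1(a) we may assume $D\le\ell^2$ throughout. By (A.1), $H_0\le C_1\nu^2$. Before $\zeta$, and as long as $H\le2C_1\nu^2$, the configuration is admissible and

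$$
cg^2-\delta^2\le H\le Cg^2 .
$$

On a crossing of $H$ from $C_1\nu^2$ to $2C_1\nu^2$ we would have $g\asymp\nu$. Then (A.3) bounds the increase of $H$ by $C\delta\nu\ell^6\le C\nu^2/\ell$. So w.o.p. there is no such crossing. ∎

**Lemma B.2.** *Let $1<q<p$, $\delta\le\rho\le\delta\ell^{12}$ and $\phi(z)=(\rho^2+z^2)^{q/2}$. On the set $\{|v|\le\rho,\ D\le\ell^2\}$,*

$$
\mathcal L\phi(y^j_i)\le-c\ell^{-2}\phi(y^j_i)+C\rho^q. \tag{B.1}
$$

*If $\tau$ is the exit time from this set, then*

$$
\mathbb P\Big(\sup_{s\le t\wedge\tau}|Y^j_{i,s}|\ge x\Big)\le x^{-q}\big(\phi(Y^j_{i,0})+Ct\rho^q\big). \tag{B.2}
$$

*Proof.* Write $z=y^j_i$, and let $K$ be a large constant. If $|z|\le K\rho$, then $\phi$ and $\mathcal L\phi$ are $O(\rho^q)$. If $|z|\ge K\rho$, then

$$
\mathcal L\phi\le q|z|^{q-1}(|z|\wedge R)\Big(-\lambda+\frac{\sigma^2}2(q-1)+O(1/K)+o(1)\Big).
$$

The bracket is at most $-c$ because $q<p$. Since $|z|\le C\ell^2$, this gives (B.1). Optional stopping gives (B.2). ∎

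*Proof of Theorem 3.1.* Put $\rho=\delta\ell^{12}$ and $k=k_0(a)$. By Lemmas A.1(a) and B.1, w.o.p. $|v|<\rho$ and $D<\ell^2$ up to time $\zeta\wedge t_\infty$. It remains to show that $\mathbb P(\zeta\le\delta^{-\gamma})\to0$. If $k=\infty$, then $\zeta=\infty$ for small $\delta$, so assume that $k$ is finite.

There is $r>0$ such that, for small $\delta$, every $y\notin B$ with $G(y)\le2\delta$ has at least $k$ coordinates of modulus at least $r$. Otherwise, coercivity would give a limit point $y\ne0$ with $G(y)\le0$ and $\|y\|_0<k$.

Fix a particle $j$ and a set $I$ of $k$ coordinates. With $\omega=\rho^q\ell^3$, define

$$
\Phi=\prod_{i\in I}\big(\omega+\phi(y^j_i)\big)=\sum_{J\subset I}\omega^{k-|J|}\Phi_J,\qquad\Phi_J=\prod_{i\in J}\phi(y^j_i).
$$

Different coordinates have zero covariation. So (B.1) yields

$$
\mathcal L\Phi\le\sum_{J\subset I}\omega^{k-|J|}\Phi_J\big(-c|J|\ell^{-2}+C\ell^{-3}\big)\le\omega^k ,
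$$

since only the term $J=\emptyset$ is positive for small $\delta$.

Initially $\Phi\le(2\omega)^k$. At time $\zeta$, one of these finitely many functions is at least $r^{qk}$. By optional stopping,

$$
\mathbb P(\zeta\le\delta^{-\gamma})\le C\delta^{-\gamma}\omega^k+o(1)=\delta^{qk-\gamma+o(1)}+o(1).
$$

Choosing $q\in(1,p)$ with $qk>\gamma$ completes the proof. ∎

## Appendix C. Proof of Theorem 3.2

We treat one critical value at a time. Fix $a\in\mathcal A$, normalized as before. Fix levels $h_-<0<h_+$ and $\eta>0$ such that $[h_-,h_++3\eta]$ lies below $\bar h$ and contains no critical value except $0$. Admissibility now refers to

$$
\mathcal K=\{h_-\le G\le h_++3\eta\}.
$$

Call a configuration *regular* if $H\le h_++\eta$ and $D\le\ell^2/2$.

When $h_+\le H\le h_++2\eta$ and $D\le\ell^2$, the configuration is admissible, and $g\asymp1$ by (A.1). So (A.3) excludes an increase of $H$ by $\eta$ in this range. Together with Lemma A.1(a), this gives two facts.

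- From a regular configuration, w.o.p. the swarm stays admissible until $H\le h_-$.
- If $H_0\le h_+$ and $D_0\le\ell^2/4$, then w.o.p. the swarm stays regular up to $t_\infty$.

Let $\tau_*$ be the first time at which $H\le-\delta\ell^7$.

### C.1. Reaching the bottom of the well

**Lemma C.1.** *Let $r_0$ be small enough, and put $\mathcal T=\mathcal T_{\delta\ell^7}$.*

*(a) From a regular configuration, with probability $1-o(1)$, either $\tau_*$ occurs or the swarm enters $\mathcal T$ by time $\ell^5/\delta$.*

*(b) Start in $\mathcal T$, and let $\ell^4\le t\le1/\delta$. With probability at least $1/2$, no particle leaves $B$ up to time $t$, and the swarm is gathered at $0$ at time $t$.*

*Proof.* (a) We may assume $\tau_*>0$. Let $\delta\ell^7\le\nu\le1$. Let $\vartheta$ be the minimum of $\tau_*$, $t_\infty$, the hitting time of $\mathcal T_\nu$, and the first inadmissible time. Lemma A.2 and optional stopping give

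$$
-\delta\ell^7\le\mathbb EH_\vartheta\le H_0-\tfrac12\mathbb EA_\vartheta+C\delta^2\,\mathbb E\vartheta .
$$

Inserting (A.2), we obtain

$$
\mathbb E\vartheta\le C\ell^4\Big(1+\frac{H_0+\delta\ell^7}{\delta\nu}\Big).
$$

Apply this successively to the values $\nu=2^n\delta\ell^7\le1$, $n\ge0$, in decreasing order. Each stage starts with $H\le C\nu^2$, by (A.1). The total expected time is at most

$$
C\ell^4\sum_\nu\big(1+\nu/\delta+\ell^7/\nu\big)\le C\ell^4/\delta .
$$

Markov's inequality gives (a).

(b) All particles start within $2r_0$ of $0$. By Lemma B.1, w.o.p. $|v|<\rho:=\delta\ell^8$ until a particle leaves $B$. By (B.2), a particle leaves $B$ before time $1/\delta$ with probability at most $C(r_0^q+\rho^q/\delta)$. Since $q>1$, this is at most $1/4$ for small $r_0$ and $\delta$.

For $t\ge\ell^4$, (B.1) gives $\mathbb E[\phi(Y^j_{i,t});\,t<\tau]\le C\ell^2\rho^q$. So the event that $t<\tau$ and some particle has norm above $\rho\ell^3=\delta\ell^{11}$ has probability $O(\ell^{2-3q})=o(1)$. ∎

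### C.2. One attempt to escape

We use an elementary quantitative form of the support theorem [16], with its standard barrier proof.

**Lemma C.2.** *Let $\xi$ be an Itô process in $\mathbb R^d$ with $\xi_0=0$. Suppose that, while $|\xi|\le r$, its drift is bounded by $K$ and its diffusion matrix lies between $K^{-1}\mathrm{Id}$ and $K\,\mathrm{Id}$. Then*

$$
\mathbb P(|\xi_s|<r\text{ for all }s\le t)\ge e^{-Ct},\qquad C=C(d,K,r).
$$

*Proof.* Put $u=r^2-|\xi|^2$. The drift of $u^2$ is at least $4|\xi|^2/K-C'u$, which is at least $-Cu^2$. So $e^{Ct}u^2$, stopped when $u=0$, is a submartingale. The claim follows since $u\le u_0$. ∎

**Lemma C.3.** *Let $a\ne y^*$ and $k=k(a)$. Uniformly over configurations gathered at $0$,*

$$
\mathbb P(\tau_*\le\ell^{27})\ge\delta^{pk+o(1)}.
$$

*Proof.* Choose $b$ with $G(b)<0$ whose support $I$ has $k$ elements. By reflecting coordinates, we may assume $b_i>0$ for $i\in I$. Put

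$$
\rho=\delta\ell^{12},\qquad\Lambda=\ell^{2/3},\qquad\chi=e^{-\ell^{3/4}} .
$$

We join five steps by the strong Markov property. Step 3 has probability at least $\frac12\delta^{pk}$, and each of the others has probability $\delta^{o(1)}$. Negligible events can therefore be discarded. The total duration is less than $\ell^{27}$.

*Step 1: one particle comes within $O(\delta)$ of $0$.* If $H_0\le\delta^2$, go to Step 2. Otherwise stop when $H\le\delta^2$, or $g\ge\rho$, or some particle has norm $\delta e^\Lambda$. Until then $\delta^2\le H\le C\rho^2$. For a large fixed $n$, Lemma A.2 gives

$$
\mathcal LH^{-n}\ge\delta^2H^{-n-1}\ge c\ell^{-24}H^{-n}.
$$

By optional stopping,

$$
(C\rho^2)^{-n}\le\delta^{-2n}\big(\mathbb P(\text{we stop by time }\ell^{26})+e^{-c\ell^2}\big).
$$

So we stop by time $\ell^{26}$ with probability at least $\ell^{-C}$. By Lemma B.1 and (B.2), the last two stopping conditions account for a probability at most $\ell^{C}e^{-\Lambda}$. Hence, with probability at least $\ell^{-C'}$, we reach $H\le\delta^2$ with all particles within $\delta e^\Lambda$ of $0$.

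*Step 2: a second particle moves away.* The best particle, which we label $1$, now satisfies $|y^1|\le C\delta$. Use the coordinates $\xi^j_i=\operatorname{arsinh}(y^j_i/\delta)$. As long as $|y^1|=O(\delta)$ and all particles are in $B$, (A.1) gives $g=O(\delta)$. Then $d^j_i\asymp\delta+|y^j_i|$, so $\xi$ has bounded drift and a bounded, uniformly elliptic diffusion matrix.

Consider the path of duration $\Lambda$ that moves $\xi^2_i$, $i\in I$, linearly to $3\Lambda$ and keeps the other coordinates fixed. Its speed is bounded. By Lemma C.2, $\xi$ stays within distance $1$ of it with probability at least $e^{-C\Lambda}$. At the end, $\log(y^2_i/\delta)=3\Lambda+O(1)$ for $i\in I$. All other coordinates of the swarm are $O(\delta e^\Lambda)$, and $g=O(\delta)$.

*Step 3: the excursion.* We use Cramér's exponential change of measure, as in [7]. Let $T=2(\ell-6\Lambda)/(p\sigma^2)$. Define $\tilde{\mathbb P}$ by Girsanov's theorem [15], so that $\tilde W_i=W^2_i-p\sigma t$, $i\in I$, are Brownian motions on $[0,T]$. The other Brownian motions are unchanged. Then

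$$
\frac{d\tilde{\mathbb P}}{d\mathbb P}=\exp\Big(p\sigma\sum_{i\in I}\tilde W_{i,T}+pk(\ell-6\Lambda)\Big).
$$

Since $\sqrt T=o(\Lambda)$, this density is at most $\delta^{-pk}$ with $\tilde{\mathbb P}$-probability $1-o(1)$. Its second moment under $\mathbb P$ is polynomial in $1/\delta$. By the Cauchy–Schwarz inequality, negligible events stay negligible under $\tilde{\mathbb P}$.

Put $x_i=\log(Y^2_i/\delta)$ for $i\in I$. Stop when one of the following happens:

- $g\ge\rho$;
- some $x_i$ is at distance $\Lambda$ from $3\Lambda+p\sigma^2t/2$;
- some other coordinate of the swarm has modulus $\delta^{1/2}$.

Until then all particles are in $B$, and $\rho/Y^2_i\le e^{-\Lambda/2}$ for $i\in I$. Since $\lambda+\sigma^2/2=p\sigma^2/2$, Itô's formula gives

$$
dx_i=\big(p\sigma^2/2+O(e^{-\Lambda/2})\big)\,dt+\big(\sigma+O(e^{-\Lambda/2})\big)\,d\tilde W_i .
$$

So the second condition stops us before $T$ with $\tilde{\mathbb P}$-probability $o(1)$. The same holds for the first by Lemma B.1. It holds for the third by (B.2), because the equations of those coordinates are unchanged.

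Returning to $\mathbb P$, with probability at least $\frac12\delta^{pk}$ we arrive at a configuration with

$$
e^{-4\Lambda}\le y^2_i\le e^{-2\Lambda}\quad(i\in I),\qquad g\le\rho,
$$

in which all other coordinates have modulus at most $\delta^{1/2}$.

*Step 4: the best value drops below $0$.* Let $\vartheta$ be the minimum of $\Lambda$, the first inadmissible time, and the first time at which $H=-\chi\delta$. Up to $\vartheta$, the process $x=H/\delta+\chi$ is nonnegative. It starts below $2\chi$, because $H_0\le C\rho^2$.

For $f=1-e^{-x}$, Lemma A.2 gives $\mathcal Lf\le e^{-x}(C\delta-c|v|^2)$. Hence, for all $t$,

$$
\mathbb Ef_{t\wedge\vartheta}+c\,\mathbb E\int_0^{t\wedge\vartheta}e^{-x}|v|^2\,ds\le3\chi .
$$

Since $v$ is bounded on admissible configurations, $|v|^2\le e^{-x}|v|^2+Cf$. It follows that $\mathbb E\int_0^\vartheta|v|^2\,ds\le C\Lambda\chi$.

Let $Z$ solve

$$
dZ_i=-\lambda\psi_R(Z_i)\,dt+\sigma(|Z_i|\wedge R)\,dW^2_i,\qquad Z_{i,0}=y^2_i\,\mathbf 1_{i\in I}.
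$$

The drift of $|Y^2-Z|^2$ is at most $C(|Y^2-Z|^2+|v|^2+\delta^2)$. Therefore

$$
\mathbb E|Y^2_\vartheta-Z_\vartheta|^2\le e^{C\Lambda}\chi. \tag{C.1}
$$

Fix $r>0$ such that $G<G(b)/2$ on $B(b,2r)$. The coordinates of $Z$ outside $I$ vanish identically. Apply Lemma C.2 to $(\log Z_i)_{i\in I}$, along the straight path of duration $\Lambda$ to $(\log b_i)_{i\in I}$. This gives $\mathbb P(|Z_\Lambda-b|<r)\ge e^{-C\Lambda}$.

We have $\chi\ll e^{-C'\Lambda}$ for every $C'$. So by (C.1), with probability at least $\frac12e^{-C\Lambda}$, both $|Z_\Lambda-b|<r$ and $|Y^2_\vartheta-Z_\vartheta|<r$. On this event $\vartheta=\Lambda$ is impossible, since it would give $H_\vartheta\le G(b)/2$. Loss of admissibility has negligible probability. Thus $H$ reaches $-\chi\delta$ with probability $\delta^{o(1)}$, and w.o.p. the configuration is still regular.

*Step 5: the best value reaches $-\delta\ell^7$.* While $h_-\le H\le-\chi\delta/2$, the best particle has a negative value, so it lies outside $B$. Hence $g\asymp1$. By (A.3), w.o.p. $H$ leaves $(-\delta\ell^7,-\chi\delta/2)$ within time $\ell^{12}$.

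Let $\pi$ be the probability that it does so through the lower end. Since $\mathcal LH\le C\delta^2$, optional stopping gives

$$
-\tfrac12\chi\delta-\pi\,\delta\ell^7\le-\chi\delta+C\delta^2\ell^{12}.
$$

So $\pi\ge\chi/(4\ell^7)=\delta^{o(1)}$. ∎

### C.3. Conclusion of the proof

Choose $\gamma'\in(1,\gamma)$ larger than all those numbers $p\,k(a)$, $a\in\mathcal A$, that are less than $\gamma$.

Fix $a$ and $h_\pm$ as above, and start with $H\le h_+$ and $D\le\ell^2/4$. Divide $[0,\delta^{-\gamma'}]$ into blocks of length $2\ell^5/\delta$. There are $\delta^{1-\gamma'+o(1)}$ blocks, and w.o.p. each begins in a regular configuration. The conditional probabilities below refer to such a beginning, prior to $\tau_*$.

Suppose first that $p\,k(a)\ge\gamma$. By Lemma C.1, each block contains $\tau_*$ or a gathering at $a$ with conditional probability at least $1/3$. So one of the two occurs with probability $1-o(1)$.

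Suppose next that $p\,k(a)<\gamma$. For a swarm started in $\mathcal T$, put $t_n=n\ell^{27}$. For $1\le n\le\ell^{-27}/\delta$, let $E_n$ be the event that

- no particle leaves $B$ up to time $t_n$,
- the swarm is gathered at $a$ at time $t_n$, and
- $\tau_*\le t_{n+1}$.

We have $H\ge-M/\beta$ while all particles are in $B$. So $\tau_*>t_n$ on $E_n$, and these events are disjoint. By Lemmas C.1(b) and C.3, each has probability at least $\delta^{pk(a)+o(1)}$. With Lemma C.1(a), each block therefore contains $\tau_*$ with conditional probability at least $\delta^{pk(a)-1+o(1)}$. Since $\gamma'>p\,k(a)$, we get $\tau_*\le\delta^{-\gamma'}$ with probability $1-o(1)$.

After $\tau_*$ we have $g\asymp1$, as in Step 5 above. By (A.3), w.o.p. $H$ reaches $h_-$ within a further time $C\ell^4/\delta$, without first returning to $-\delta\ell^7/2$.

We have shown the following alternative. With probability $1-o(1)$, within time $2\delta^{-\gamma'}$, either $H\le h_-$, or $p\,k(a)\ge\gamma$ and the swarm gathers at $a$.

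Finally, list $\mathcal A$ in decreasing order of values. Choose the first level $h_+<\bar h$ above these values and above the initial value of $G_{\min}$. Use the level $h_-$ of each point as the level $h_+$ of the next. By Lemma A.1(a), w.o.p. $D\le\ell^2/4$ throughout, so the alternative can be applied to each point in turn. At the last point $y^*$, the level $h_-$ cannot be reached and $k(y^*)=\infty$. The total time is at most $2|\mathcal A|\delta^{-\gamma'}\le\delta^{-\gamma}$, which proves Theorem 3.2. ∎

## References

[1] P. Bianchi, R.-A. Dragomir, V. Priser. Consensus-based optimization beyond finite-time analysis. arXiv:2509.12907.

[2] S. Bonandin, K. Riedl, S. Veneruso. Exploiting structure with anisotropic consensus-based optimization. arXiv:2607.10205.

[3] J. A. Carrillo, S. Jin, L. Li, Y. Zhu. A consensus-based global optimization method for high dimensional machine learning problems. *ESAIM Control Optim. Calc. Var.* 27 (2021).

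[4] C. Fiedler, T. Roith. Consensus-based optimization for linearly separable functions. arXiv:2609.01317.

[5] M. Fornasier, H. Huang, J. Klemenc, G. Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677.

[6] M. Fornasier, T. Klock, K. Riedl. Convergence of anisotropic consensus-based optimization in mean-field law. arXiv:2111.08136.

[7] M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[8] C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1 (1991).

[9] M. Herty, Y. Huang, D. Kalise, H. Kouhkouh. A multiscale Consensus-Based algorithm for multi-level optimization. arXiv:2407.09257.

[10] W. Hong, S. Hu, W. Liu, S. Yang. Asymptotics of multi-scale McKean–Vlasov diffusions with super-linear kernels: a lifted semigroup approach. arXiv:2604.22510.

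[11] H. Huang, H. Kouhkouh, L. Sun. Faithful global convergence for the rescaled consensus-based optimization. arXiv:2503.08578.

[12] P. Imkeller, I. Pavlyukevich. First exit times of SDEs driven by stable Lévy processes. *Stochastic Process. Appl.* 116 (2006).

[13] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131 (1973).

[14] R. Pinnau, C. Totzeck, O. Tse, S. Martin. A consensus-based model for global optimization and its mean-field limit. *Math. Models Methods Appl. Sci.* 27 (2017).

[15] D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[16] D. W. Stroock, S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, vol. III, 1972.

[17] X. Wang, S. Oh, C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. arXiv:2102.04297.

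[18] X. Wang, C.-H. Rhee. Large deviations and metastability analysis for heavy-tailed dynamical systems. arXiv:2307.03479.
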